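# Timed Soft Concurrent Constraint Programs on Finite Domains: A Decidability Frontier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Timed soft concurrent constraint programming adds two features to concurrent constraint programming: preferences from a c-semiring, and a discrete clock. We determine what each adds in computational power when variables range over a fixed finite domain with at least two elements. For every nontrivial c-semiring, and every fixed finite set of values allowed in the program text, the existence of a successful computation of an untimed program is decidable and 2EXPTIME-complete. Recursion, local variables, parameters and thresholds are unrestricted. The upper bound extends to deadlock and divergence, and to interleaved computations of any length in which timeouts cover at most a given number of instants. In contrast, both timed languages are universal, already with crisp single-assignment signals. Maximal parallelism suffices with two processors and no timing construct, and interleaving suffices with timeouts of length one. Without local variables and parameter passing, success is decidable in both timed languages.

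## 1 Introduction

Agents that negotiate a service must weigh costs and respect deadlines. Before deploying them, one wants to know whether they can reach an agreement, whether they can block each other, and what the best possible agreement is. Whether these questions can be answered automatically depends on the language in which the agents are written.

In *Concurrent Constraint Programming* (*ccp*) (Saraswat 1993), agents communicate through a store that only accumulates information. Its soft extension *sccp* (Bistarelli et al. 2006) grades constraints by semiring values and guards actions with thresholds. Its timed extension *tccp* (de Boer et al. 2000) runs all enabled agents at every tick of a clock. Bistarelli, Gabbrielli, Meo and Santini (2015) combine the two, over a finite domain, in two languages: *tsccp*, with maximal parallelism, and *tsccp-i*, with timeouts on a single processor. They give compositional semantics for both, and describe sensitivity to delays as the feature that separates *tsccp* from *ccp* and *tsccp-i*. They do not address what these languages can compute.

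The finite domain does not settle the matter. Recursion and hiding create unboundedly many agents and variables. A soft constraint on one variable can be strengthened infinitely often, and a threshold inspects the whole store, including the local variables of other agents. On the other hand, no information can ever be overwritten.

In this paper we locate the boundary. Fix a c-semiring with $\mathbf 0\ne\mathbf 1$, a finite domain with at least two elements, and a finite set of semiring values, including $\mathbf 0$ and $\mathbf 1$, that programs may mention. Stores can still take infinitely many values.

1. *Softness leaves verification decidable.* Success, deadlock and divergence of *sccp* processes are decidable in doubly exponential time. The same holds for the computations of *tsccp-i* in which timeouts cover at most a given number of instants (Theorem 1). Success is 2EXPTIME-hard already for crisp untimed processes (Theorem 2).
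2. *Either model of time gives universality.* Success is $\Sigma^0_1$-complete for crisp *tsccp* processes with no timing construct, and for crisp *tsccp-i* processes whose timeouts all have length one (Theorem 3).
3. *Local variables are needed.* Without hiding and parameter passing, success is decidable in both timed languages (Theorem 4).

Thus the same syntax has a decidable success problem under interleaving and an undecidable one under maximal parallelism. In computational power, *tsccp-i* belongs with *tsccp* rather than with *ccp*.

Section 2 recalls the languages. Section 3 reduces soft stores to finite objects, and Section 4 derives the decision procedure and its lower bound. Section 5 proves universality, and Section 6 treats processes without hiding. Section 7 discusses related work and Section 8 concludes.

## 2 Background

### 2.1 Soft Constraints

A *c-semiring* $\langle S,+,\times,\mathbf 0,\mathbf 1\rangle$ is a commutative semiring in which $+$ is idempotent and $a+\mathbf 1=\mathbf 1$ (Bistarelli et al. 1997). Write $a\le b$ if $a+b=b$. Then $+$ is the least upper bound, $\times$ is monotone, and $a\times b\le a$. We assume $\mathbf 0\ne\mathbf 1$.

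There are infinitely many variables, ranging over a finite set $D$ with $|D|\ge2$. A *constraint* $c$ maps each assignment $\eta$ to a value $c\eta\in S$ and depends on finitely many variables. It is *crisp* if its values lie in $\{\mathbf 0,\mathbf 1\}$. Combination $\otimes$ and the order $\sqsubseteq$ are pointwise, and $\sigma\vdash c$ means $\sigma\sqsubseteq c$. The projection $c\Downarrow_X$ sums over the values of the variables outside $X$. We write $\bar a$ for a constant constraint and $d_{xy}$ for the crisp equality of two tuples.

A *threshold* $\kappa$ is a value $a$ or a constraint $\phi$. A store $\sigma$ *meets* $a$ if $\sigma\Downarrow_\emptyset\not<a$, and meets $\phi$ if $\sigma\not\sqsubset\phi$. An omitted threshold is $\bar{\mathbf 0}$, which every store meets.

### 2.2 Timed Soft Concurrent Constraint Programming

A process consists of declarations $p(x)::A$, with $Fv(A)\subseteq x$, and an initial agent. Both languages contain the agents

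$$A::=\mathbf{success}\mid \mathbf{tell}(c)\to_\kappa A\mid \textstyle\sum_i\mathbf{ask}(c_i)\to_{\kappa_i}A_i\mid A\parallel A\mid\exists x\,A\mid p(x).$$

To these *tsccp* adds $\mathbf{now}_\kappa\ c\ \mathbf{then}\ A\ \mathbf{else}\ B$, while *tsccp-i* adds the *timeout* $\mathbf{askp}_t(c)?_\kappa\,A:B$ with *counter* $t\in\mathbb N$. By *sccp* we mean *tsccp-i* without timeouts. We omit a final "$\to\mathbf{success}$" and put $\mathbf{dead}=\mathbf{ask}(\bar{\mathbf 0})$.

We restate the rules R1–R17 and Q1–Q19 of Bistarelli et al. (2015) in terms of threads. A *thread* is a tell, a choice, a call, a conditional or a timeout. An agent becomes a multiset of threads when its outer bound variables are replaced by fresh ones and **success** is dropped. (Under the cited rules, an agent $\exists x\,A$ containing no thread is stuck. We count it as a thread that is never enabled.) In a store $\sigma$, threads *fire* as follows.

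- **Tell.** It is enabled if $\sigma\otimes c$ meets $\kappa$. It adds $c$ and becomes $A$.
- **Choice.** It may become any $A_i$ such that $\sigma\vdash c_i$ and $\sigma$ meets $\kappa_i$.
- **Call.** Given $p(x)::A$, the call $p(y)$ becomes $A$ if $y=x$, and $\exists x(\mathbf{tell}(d_{xy})\parallel A)$ otherwise.
- **Conditional.** It is enabled if $\sigma$ meets $\kappa$. It selects $A$ if $\sigma\vdash c$ and $B$ otherwise. The enabled threads of the selected agent fire at the same instant.
- **Timeout.** It becomes $B$ if $t=0$ or $\sigma$ does not meet $\kappa$. Otherwise it becomes $A$ if $\sigma\vdash c$, and the same timeout with counter $t-1$ if not.

In a step of *tsccp*, all enabled threads fire on the same store, and all their constraints are added. In a step of *tsccp-i*, exactly one enabled thread fires, and the positive counters of the other existing timeouts decrease by one. These are the $\omega$-transitions of the cited paper.

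Computations start from the store $\bar{\mathbf 1}$. A computation *succeeds* if no thread remains, and *deadlocks* if threads remain but none is enabled. The *result* of a successful computation is its final store, projected on the free variables of the initial agent. The set of results of $P$ is $\mathcal O(P)$.

**Definition 1 ($G$-processes).** Let $G\subseteq S$ be finite and contain $\mathbf 0$ and $\mathbf 1$. A *$G$-process* is a process whose constraints and thresholds are given by tables with entries in $G$. Counters are written in binary.

In decision problems, $S$, $D$ and $G$ are fixed. We do not assume that $S$ is computable, idempotent or totally ordered.

## 3 A Finite Abstraction of Soft Stores

We first show that a thread can distinguish only finitely many stores. Let $G=\{g_1,\dots,g_m\}$. For $u\in\mathbb N^m$ put $g^u=\prod_i g_i^{u_i}$, so that $u\le u'$ implies $g^{u'}\le g^u$. For finite nonempty $U\subseteq\mathbb N^m$ put $\mathrm{val}(U)=\sum_{u\in U}g^u$. Given $N$, let $[u]$ be $u$ with every coordinate truncated at $N$, and let $[U]=\{[u]:u\in U\}$.

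We use two facts about upward-closed subsets of $\mathbb N^m$, or equivalently monomial ideals. By Dickson's lemma, each has finitely many minimal elements, and there is no infinite strictly increasing chain of them. By the theorem of Maclagan (2001), every family of them that is an antichain under inclusion is finite.

**Lemma 1.** There is $N\ge1$ such that, for every finite nonempty $U\subseteq\mathbb N^m$, every $a\in G$ and each relation $\lhd\in\{\le,<\}$,
$$\mathrm{val}(U)\lhd a\iff\mathrm{val}([U])\lhd a .$$

*Proof.* For a nonempty upward-closed set $I$, let $\mathrm{val}(I)$ be the value of its set of minimal elements. This is monotone in $I$, and the upward closure of $U$ has value $\mathrm{val}(U)$.

Fix $a$ and $\lhd$, and consider the sets $I$ with $\mathrm{val}(I)\lhd a$. Each is contained in a maximal one by Dickson's lemma, and there are finitely many maximal ones by Maclagan's theorem. Choose $N$ above all coordinates of their minimal elements, for all $a$ and $\lhd$. For such a maximal set $I$, $u\in I$ implies $[u]\in I$.

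If $\mathrm{val}(U)\lhd a$, then $U$ lies in a maximal set $I$. So does $[U]$, and hence $\mathrm{val}([U])\le\mathrm{val}(I)\lhd a$. The converse follows from $\mathrm{val}(U)\le\mathrm{val}([U])$. ∎

Fix this $N$, and equip $M=\{0,\dots,N\}^m$ with the sum $u\boxplus u'=[u+u']$. On nonempty subsets of $M$ consider the Egli–Milner preorder
$$U\preceq U'\iff {\uparrow}U'\subseteq{\uparrow}U\ \text{ and }\ {\downarrow}U\subseteq{\downarrow}U',$$
where the arrows denote upward and downward closure. Let $W$ be the finite quotient poset. Union and elementwise $\boxplus$ are monotone, so they are defined on $W$.

**Definition 2 (Views).** A *view* on a finite set $X$ of variables is a function $D^X\to W$. Views on $X$ are ordered pointwise. Views are combined ($\otimes$) by pointwise $\boxplus$, on the union of their variable sets. The projection $f\Downarrow_Z$ maps $\rho\in D^Z$ to the union of the $f(\rho')$ with $\rho'$ compatible with $\rho$.

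Let $C$ be a finite multiset of $G$-valued constraints. Let $n_C(\eta)\in\mathbb N^m$ count, for each $i$, the members of $C$ with value $g_i$ at $\eta$. The *view of $C$ on $X$* is
$$\langle C\rangle_X(\rho)=\text{the class of }\{[n_C(\eta)]:\eta\text{ extends }\rho\}.$$
We call $\langle\emptyset\rangle_X$ the *empty view*. The view of a store is the view of the multiset of constraints told so far.

**Lemma 2.**

1. If $C\subseteq C'$, then $\langle C\rangle_X\preceq\langle C'\rangle_X$.
2. Suppose that every variable of $C_i$ outside $X_i$ is absent from $Z$, and from $X_j$ and $C_j$ for all $j\ne i$. Then $\langle\biguplus_iC_i\rangle_Z=(\bigotimes_i\langle C_i\rangle_{X_i})\Downarrow_Z$.
3. Let $\sigma=\bigotimes C$, let $a\in G$, and let $c,\phi$ be $G$-valued constraints on $X$. Then $\langle C\rangle_X$ determines whether $\sigma\vdash c$, whether $\sigma\Downarrow_X=c$, whether $\sigma$ meets $a$, and whether $\sigma$ meets $\phi$.

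*Proof.* (1) We have $n_C(\eta)\le n_{C'}(\eta)$ for every $\eta$.

(2) Once the variables of $Z$ and of all the $X_i$ are fixed, the remaining variables of the different $C_i$ can be chosen independently. Moreover $[u+u']=[u]\boxplus[u']$.

(3) Let $U_\rho$ represent $\langle C\rangle_X(\rho)$. Since $\sigma\eta=g^{n_C(\eta)}$, Lemma 1 shows that $(\sigma\Downarrow_X)\rho\lhd a$ iff $\mathrm{val}(U_\rho)\lhd a$, for every $a\in G$. The same holds for $\sigma\Downarrow_\emptyset$ and $\mathrm{val}(\bigcup_\rho U_\rho)$. These values depend only on upward closures. Since $\sigma\vdash c$ iff $\sigma\Downarrow_X\sqsubseteq c$, the first three tests are determined.

Finally, $\sigma\sqsubset\phi$ iff $\sigma\vdash\phi$ and $\sigma\eta<\phi\eta$ for some $\eta$. By Lemma 1 for singletons, the second condition says that $g^u<\phi\rho$ for some $\rho$ and some $u\in U_\rho$. This property of $u$ is upward closed, so the condition depends only on the sets ${\downarrow}U_\rho$. ∎

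The criteria in (3) make sense for arbitrary views, and we use them to evaluate tests on views. They require only a finite table that depends on $S$ and $G$. The threshold of $\mathbf{tell}(c)$ is tested on $\langle C\rangle_X\otimes\langle\{c\}\rangle_X$.

**Remark 1.** For the usual totally ordered semirings, $N$ can be computed from $G$. For Boolean and fuzzy constraints, $N=1$. For weighted constraints, it suffices that $Ng$ exceed every finite cost in $G$, for each positive finite $g\in G$. For probabilistic constraints, it suffices that $g^N$ lie below every positive member of $G$, for each $g\in G$ with $0<g<1$. In these cases our decidability statements, without their time bounds, also hold when arbitrary rational values are part of the input.

## 4 A Decision Procedure for Interleaved Agents

**Definition 3 ($K$-timed computations).** A timeout created with counter $t$ at step $s$ *covers* the instants $s+1,\dots,s+t$. Initial threads are created at step $0$. A computation of *tsccp-i* is *$K$-timed* if at most $K$ instants are covered.

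This bounds neither the length of the computation nor the number of threads or variables. All computations of *sccp* are $0$-timed. If no timeout can be reached from a recursive procedure, all computations are $K$-timed for some $K$ with polynomially many bits.

By prefixing $\mathbf{ask}(\bar{\mathbf 1})$, we assume that the initial agent is a single thread and is not a timeout.

The *clock* after step $s$ is a pair $(\theta,\delta)$. Here $\delta$ counts the instants covered by the timeouts created so far, and $\theta$ counts those that are at most $s$. The others are $s+1,\dots,s+\delta-\theta$. Consider a step, and let $t$ be the largest counter it creates, or $0$ if it creates none. The step changes the clock to
$$\theta'=\min(\theta+1,\delta),\qquad\delta'=\max(\delta,\theta'+t).\tag{1}$$
Suppose a timeout is created with counter $t$, and $\theta=\theta_0$ just after its creation. Until it fires, its counter is
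$$\max(t-(\theta-\theta_0),0).\tag{2}$$

The *tree* of a finite computation has a node $v$ for each thread $A_v$ that is created. The children of a fired thread are the threads it becomes, and its node also records the rule and branch used. An unfired thread is a *pending* leaf. Put $X_v=Fv(A_v)$. Freshness gives the following property.

> **Scoping.** A variable that occurs in the subtree of $v$ and is not in $X_v$ occurs nowhere outside that subtree.

We shall show that the trees of $K$-timed computations are generated by a finite tree grammar.

### 4.1 Profiles

A subtree is summarized by the evolution of two views: that of its own tells, and that of all other tells. We place steps at rational times, so that there is always room to insert more.

**Definition 4 (Profiles).** A *profile* is a tuple $(A,b,H,O)$ with the following components.

- $A$ is a thread, with $X=Fv(A)$, and $b\in\mathbb Q_{\ge0}$ is its time of creation.
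- $H=(\mathit{in},\mathit{out},\theta,\delta)$ maps each time in $\mathbb Q_{\ge0}$ to two views on $X$ and two numbers in $\{0,\dots,K\}$. It is nondecreasing and starts with empty views and clock $(0,0)$. It is piecewise constant and changes at a finite set $J$ of positive rationals, its *jumps*, where it takes the new value.
- $O\subseteq J$ is the set of *owned* jumps.

A profile is *pending* if $\mathit{in}$ is always empty and $O=\emptyset$. It is *initial* if $A$ is the initial agent, $b=0$, $\mathit{out}$ is always empty and $O=J$.

The owned jumps are meant to be those caused by steps of the subtree. We write $H(\lambda^-)$ for the value just before $\lambda$.

**Definition 5 (Productions).** A *production* with *stamp* $\lambda>b$ rewrites $(A,b,H,O)$ into profiles $(A_i,\lambda,H_i,O_i)$, for $1\le i\le k$ with $k\ge0$, subject to four conditions.

- **P1.** On the view $\mathit{out}(\lambda^-)$, the thread $A$ can fire and become $A_1,\dots,A_k$. If $A$ is a timeout, its counter is given by (2) with $\theta_0=\theta(b)$ and $\theta=\theta(\lambda^-)$.
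- **P2.** All the $H_i$ have the same clock as $H$. The clock at $\lambda$ follows from the clock at $\lambda^-$ by (1).
- **P3.** Let $f(\xi)=\langle\{c\}\rangle_X$ if $A$ tells $c$ and $\xi\ge\lambda$, and let $f(\xi)$ be the empty view otherwise. At all times $\xi$,
$$\mathit{in}(\xi)=\Big(f(\xi)\otimes\bigotimes_j\mathit{in}_j(\xi)\Big)\Downarrow_X,\qquad \mathit{out}_i(\xi)=\Big(\mathit{out}(\xi)\otimes f(\xi)\otimes\bigotimes_{j\ne i}\mathit{in}_j(\xi)\Big)\Downarrow_{X_i}.$$
- **P4.** The sets $\{\lambda\},O_1,\dots,O_k$ are pairwise disjoint, and their union $E$ satisfies $O=E\cap J$.

A *derivation* is a finite tree of profiles in which each node either uses a production or is a pending leaf. Variables created at different nodes are renamed apart. The *skeleton* of a derivation keeps only the threads and the ways they fire.

### 4.2 Correctness

Two distant nodes of a derivation may have the same stamp. This matters, because two tells can each meet a threshold that they violate together. Ownership allows us to remove all such coincidences.

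**Lemma 3.** Consider a derivation with root $(A,b,H,O)$, and a finite set $Z\subseteq\mathbb Q$. There is a derivation with the same skeleton and the same root profile whose stamps are pairwise distinct and form a set $T$ with $T\cap(J\cup Z)=O$.

*Proof.* We use induction on the height. For a pending leaf, $T=O=\emptyset$.

Otherwise, let the root have stamp $\lambda$, and let its children have jump sets $J_1,\dots,J_k$. By density, some order automorphism of $\mathbb Q_{\ge0}$ fixes $J\cup\{0,b\}$ pointwise and sends all other points of $\{\lambda\}\cup\bigcup_jJ_j$ outside $Z$. Apply it to the whole derivation, and keep the same notation. The root profile does not change.

For $i=1,\dots,k$ in turn, apply the inductive hypothesis to the $i$-th subtree with
$$Z_i=Z\cup J\cup\{\lambda\}\cup\bigcup_jJ_j\cup\bigcup_{j<i}T_j .$$
We obtain a set of stamps $T_i$ with $T_i\cap Z_i=O_i$.

Since $\lambda\in Z_i\setminus O_i$, we have $\lambda\notin T_i$. For $j<i$, a point of $T_i\cap T_j$ would lie in $O_i\subseteq J_i\subseteq Z_j$, and hence also in $O_j$, contrary to P4. So all stamps are distinct.

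Finally, $T\cap(J\cup Z)=E\cap(J\cup Z)$. The points of $E$ are stamps, so they exceed $b$. Those outside $J$ were therefore moved outside $Z$. The intersection is thus $E\cap J=O$. ∎

**Proposition 1 (Correctness).** The skeletons of derivations with an initial root are exactly the trees of finite $K$-timed computations. The last value of $\mathit{in}$ at the root, and the last value of $\mathit{out}$ at each pending leaf, are views of the final store.

*Proof.* Given a computation, use step numbers as stamps and use its actual clock. Define
$$\begin{aligned}\mathit{in}_v(\xi)&=\text{the view on }X_v\text{ of the tells in the subtree of }v\text{ with stamp}\le\xi,\\ \mathit{out}_v(\xi)&=\text{the view on }X_v\text{ of all other tells with stamp}\le\xi.\end{aligned}\tag{3}$$
Let $O_v$ consist of the jumps of $H_v$ that are stamps in the subtree of $v$. By Lemma 2(1) these data are profiles, and the root is initial.

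Condition P1 holds because nothing in the subtree fires before $v$ does. Condition P2 is (1), and P3 follows from Lemma 2(2) and scoping. For P4, the only point to check is that a jump $\xi$ of $H_v$ that is a stamp in the $i$-th subtree is also a jump of $H_i$. At $\xi$, none of $\mathit{out}_v$, $f$ and $\mathit{in}_j$ for $j\ne i$ changes. If $H_i$ did not change either, then neither would $H_v$, by P2 and P3.

Conversely, consider any derivation with an initial root. Equations (3) follow from P3, Lemma 2(2) and scoping: the first by induction from the leaves, and the second by induction from the root. This gives the claim about last values.

By Lemma 3 we may assume that the stamps are distinct and include every jump of the root. Fire the threads in the order of their stamps, so that each fires after its parent. The clock is common to all nodes. It starts at $(0,0)$, changes only at stamps, and obeys (1) at each stamp. It is therefore the actual clock of this sequence of steps. By P1, (2), (3) and Lemma 2(3), every step is legal. Since $\delta\le K$, the computation is $K$-timed. ∎

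### 4.3 Complexity

**Theorem 1 (Decidability).** Fix $S$, $D$ and $G$. Given a $G$-process $P$ of *tsccp-i* and a number $K$ in binary, one can decide in doubly exponential time whether some $K$-timed computation of $P$

1. succeeds;
2. succeeds with a given $G$-valued result;
3. deadlocks;
4. is infinite.

In particular, these problems are in 2EXPTIME for arbitrary computations of *sccp* $G$-processes.

*Proof.* Let $n$ be the size of the input. Every relevant thread is a diagonal tell or a subagent of $P$, with variables renamed and possibly with a lower counter. It has $O(n)$ free variables and creates $O(n)$ threads. By monotonicity, a profile has at most $2|W|\,|D|^{|X|}+2K=2^{O(n)}$ jumps.

Identify profiles, and likewise productions, that differ by an order automorphism and a renaming of fresh variables. A class is described by its threads, the successive values of its functions, the ownership marks, and the relative order of its finitely many distinguished times. This description has length $2^{O(n)}$, and P1–P4 can be checked on it. All classes can therefore be listed in time $2^{2^{O(n)}}$.

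The classes form a regular tree grammar $\Gamma$. Every derivation yields a derivation of $\Gamma$. Conversely, a derivation of $\Gamma$ can be instantiated from the root downwards, since a production can be transported to any profile in the class of its left side.

We now apply Proposition 1. For (1), forbid pending leaves and test $\Gamma$ for emptiness. For (2), also restrict the last value of $\mathit{in}$ at the root, using Lemma 2(3). For (3), allow only pending threads that are disabled on the last value of $\mathit{out}$, and require at least one of them.

For (4), the $K$-timed computations are closed under prefixes and branch finitely, up to fresh names. By König's lemma, an infinite one exists iff $\Gamma$ generates arbitrarily large trees. All these tests take time polynomial in the size of $\Gamma$. ∎

**Corollary 1 (Best outcome).** Suppose also that $+$ and $\times$ are computable. Then the least upper bound of the results of the successful $K$-timed computations of $P$ is computable.

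*Proof.* Fix an assignment $\rho$ of the free variables of the initial agent. We need the least upper bound of the products $\prod_vc_v\eta$. Here we range over derivations with an initial root and no pending leaves, the $c_v$ are the told constraints, and $\eta$ extends $\rho$.

Suppose that two nodes on a branch have the same class, and that $\eta$ gives the same values to their corresponding free variables. Replace the upper subtree by a transported copy of the lower one. By scoping, $\eta$ induces an assignment for the new derivation. The new product uses only some of the old factors, so it is at least as good. It therefore suffices to sum over derivations of height at most $|\Gamma|\cdot|D|^{O(n)}$. ∎

From now on, fix $\top\in D$ and call a variable *true* when its value is $\top$. We write $x$ and $\neg x$ for the crisp constraints $x=\top$ and $x\ne\top$.

**Theorem 2 (Lower bound).** For all $S$, $D$ and $G$, success of *sccp* $G$-processes is 2EXPTIME-complete. It is hard already for crisp processes without thresholds.

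*Proof.* Membership is Theorem 1. For hardness we use the fact that 2EXPTIME equals alternating exponential space (Chandra et al. 1981).

Consider an alternating machine that uses $2^n$ cells, starts on a blank tape with its input stored in its states, and halts on every branch. Each nonfinal configuration has two successors. Let $\Sigma$ contain the tape symbols and the state–symbol pairs. For $b\in\{0,1\}$, a function $f_b:\Sigma^3\to\Sigma$ gives cell $i$ of successor $b$ from the cells $i-1,i,i+1$, modulo $2^n$.

For a Boolean circuit $\beta$, let $[e:=\beta]$ be the agent that tells the constraints of all its gates in parallel, with output $e$ and hidden inner wires. Each of these constraints has at most three variables.

An *address* $i$ is a tuple of $n$ variables. A *memory* $\mu$ has a tuple $\mu^s$ of $n+1$ variables for each $s\in\Sigma$. The circuit $\mathit{at}(\mu,s,i)$ tests whether the truth values of $\mu^s$ are those of $(\mathit{true},i)$. We store $s$ in cell $i$ by *excluding* this possibility:
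$$\mathit{Put}(\mu,s,i)=\exists e\big([e:=\mathit{at}(\mu,s,i)]\parallel\mathbf{tell}(\neg e)\big)\parallel\mathit{Next}_s(\mu).$$
The agent $\mathit{Next}_s(\mu)$ depends on the state contained in $s$. It is

- **success**, if there is no state or the state is accepting;
- **dead**, if the state is rejecting;
- $\mathit{step}_0(\mu)\parallel\mathit{step}_1(\mu)$, if it is universal;
- $\sum_b\mathbf{ask}(\bar{\mathbf 1})\to\mathit{step}_b(\mu)$, if it is existential.

The declarations are as follows, where $j<n$ and the parameter $i$ of $\mathit{all}^j_b$ has length $j$:
$$\begin{aligned}
\mathit{step}_b(\mu)&::\exists\mu'\ \mathit{all}^0_b(\mu,\mu'),\\
\mathit{all}^j_b(\mu,\mu',i)&::\exists z\big(\mathbf{tell}(z)\parallel\mathit{all}^{j+1}_b(\mu,\mu',i,z)\big)\parallel\exists z\big(\mathbf{tell}(\neg z)\parallel\mathit{all}^{j+1}_b(\mu,\mu',i,z)\big),\\
\mathit{all}^n_b(\mu,\mu',i)&::\exists(e_{h,s})\Big(\big\Vert_{h\in\{-1,0,1\},\,s\in\Sigma}\,[e_{h,s}:=\mathit{at}(\mu,s,i+h)]\\
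&\qquad\parallel\sum_{r,s,t\in\Sigma}\mathbf{ask}(\neg e_{-1,r}\otimes\neg e_{0,s}\otimes\neg e_{1,t})\to\mathit{Put}(\mu',f_b(r,s,t),i)\Big).
\end{aligned}$$
The initial agent creates a memory and enumerates the addresses in the same way. At address $i$ it runs $[e:=(i=0)]$, together with a choice that puts the initial state–symbol pair on guard $e$ and a blank on guard $\neg e$. The process has polynomial size.

Apart from the exclusions, every told constraint defines new variables from earlier ones: a parameter copy, an address bit or a gate output. Hence any values of the memories extend to an assignment that satisfies all definitions, whether already told or not.

If all memory variables are false, this assignment also satisfies every exclusion. So the store is never $\bar{\mathbf 0}$, and the initial choices can only take their intended branch. Now suppose that the exclusion for $(\mu,s,i)$ has not been told. Changing $\mu^s$ to $(\mathit{true},i)$ still gives a solution of the store, and in it $\mathit{at}(\mu,s,i)$ is true. Thus a guard in $\mathit{all}^n_b$ is entailed only if its three exclusions have been told. Conversely, it is entailed once they and the relevant definitions have been told.

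By induction, each memory receives exactly the symbols of the intended configuration, and its unique state symbol launches the successors. Every maximal computation is therefore finite and fires all threads other than **dead**. It succeeds iff its existential choices avoid all rejecting configurations. ∎

## 5 Universality of the Timed Languages

The procedure of Section 4 works because only the order of boundedly many events is visible at the boundary of a subtree. With time, the distance between two events becomes visible too, and it can encode any natural number.

### 5.1 Comparison Machines

**Definition 6.** A *comparison machine* has finitely many states and counters. Each counter is either *left* or *right*, and starts at $0$. Each state carries one of the following instructions.

- $\mathit{inc}(i,q')$ increments counter $i$ and goes to $q'$.
- $\mathit{or}(q',q'')$ goes to either state.
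- $\mathit{emit}(q')$ produces one output and goes to $q'$.
- $\mathit{check}(i,j,q')$, with $i$ left and $j$ right, blocks if counter $i$ exceeds counter $j$. Otherwise it resets both to $0$ and goes to $q'$.
- $\mathit{halt}$ stops.

The machine *generates* $n$ if some run from its initial state halts with all counters at $0$ after $n$ outputs.

**Lemma 4.** From an index of a recursively enumerable set $R\subseteq\mathbb N$, one can construct a comparison machine that generates exactly $R$.

*Proof.* A *register* is a left and a right counter that are incremented together. Two crosswise checks implement $\mathit{eq}(X,Y)$, which passes iff the registers $X$ and $Y$ are equal, and then empties both. Keep two auxiliary registers $Y,Y'$ empty between operations.

The zero test of $X$ is $\mathit{eq}(X,Y)$. To decrement $X$, increment $Y$ and $Y'$ together a guessed number of times, increment $Y$ once more, and run $\mathit{eq}(X,Y)$. Now $Y'$ holds the predecessor, and $X$ and $Y$ are empty. Increment $X$ and $Y$ together a guessed number of times, and run $\mathit{eq}(Y,Y')$. Wrong guesses block.

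We can thus simulate counter machines, which recognize all recursively enumerable sets (Minsky 1967). The required machine guesses $n$ while emitting $n$ outputs, runs a recognizer for $R$ on $n$, empties its registers and halts. ∎

### 5.2 Counters as Delay Lines

Fix $a\in S$ such that no power of $a$ is $\mathbf 0$; for instance, $a=\mathbf 1$. Our processes tell only *signals* $x$ and their conjunctions, diagonals, and $\bar a$. The store is therefore never $\bar{\mathbf 0}$, and **dead** never fires. The store entails $x$ iff $x$ is linked by diagonals to a told signal. We then say that $x$ is *raised*, and we identify linked variables.

A *wire* $w$ is a variable with a companion variable $w^\circ$, which is hidden and passed along with it. Companions are used only in Lemma 7. A *cell* from $w$ to $w'$ waits for $w$ and later raises $w'$. The *plain* cell is
$$\mathbf{ask}(w)\to\mathbf{tell}(w').$$
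Counter $i$ with value $n$ is a *line* of $n$ cells through distinct unraised wires $s_i=w_0,w_1,\dots,w_n=e_i$.

Let $z=(s_1,e_1,\dots,s_k,e_k)$. For each state $q$ declare
$$q(\mathit{go},z)::\mathbf{ask}(\mathit{go})\to B_q,$$
where $B_q$ is given by the following table.

| Instruction | $B_q$ |
|---|---|
| $\mathit{inc}(i,q')$ | $\exists w\,\big(\mathit{Cell}_i(w,s_i)\parallel q'(\mathit{go},z[s_i:=w])\big)$ |
| $\mathit{or}(q',q'')$ | $\mathbf{ask}(\bar{\mathbf 1})\to q'(\mathit{go},z)+\mathbf{ask}(\bar{\mathbf 1})\to q''(\mathit{go},z)$ |
| $\mathit{emit}(q')$ | $\mathbf{tell}(\bar a)\to q'(\mathit{go},z)$ |
| $\mathit{check}(i,j,q')$ | $\mathbf{tell}(s_i\otimes s_j)\to\mathit{Race}$ |
| $\mathit{halt}$ | **success** |

The cells and the agent $\mathit{Race}$ are chosen below. In each case $\mathit{Race}$ continues with
$$B=\exists w\,\exists w'\ q'(\mathit{go},z[s_i,e_i:=w;\ s_j,e_j:=w']),$$
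which gives both counters empty lines. The initial agent is
$$\exists\mathit{go}\,\exists w_1\cdots\exists w_k\ \big(\mathbf{tell}(\mathit{go})\to q_0(\mathit{go},w_1,w_1,\dots,w_k,w_k)\big).$$

A machine configuration is *represented* by the call $q(\mathit{go},z)$, with $\mathit{go}$ raised, in parallel with disjoint lines for its counters. All cells are suspended. The call, its diagonal tell and $\mathbf{ask}(\mathit{go})$ must fire in this order, because only the diagonal raises the new copy of $\mathit{go}$. Hence, in both languages, every instruction other than $\mathit{check}$ is simulated exactly. At $\mathit{halt}$, the computation succeeds iff no cell is left.

Consider a check with left value $\ell$ and right value $r$. We call its implementation *correct* if two conditions hold.

- If $\ell\le r$, the process can reach a representation of the next machine configuration.
- In every successful computation, $\ell\le r$, and all cells of both lines have finished when $B$ starts.

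### 5.3 Comparing Lines under Maximal Parallelism

**Lemma 5.** In *tsccp*, the check is correct with plain cells and
$$\mathit{Race}=\mathbf{ask}(e_j)\to\big(\mathbf{ask}(e_i)\to B+\mathbf{ask}(\bar{\mathbf 1})\to\mathbf{dead}\big).$$
At most two threads are ever enabled together.

*Proof.* Let $\mathbf{tell}(s_i\otimes s_j)$ fire at instant $0$. The $h$-th cell of each line fires at the instants $2h-1$ and $2h$. Hence $\mathbf{ask}(e_j)$ fires at $2r+1$. The choice has an enabled guard, so it must fire at $2r+2$. Its first guard is then entailed iff $2\ell\le2r+1$, that is, iff $\ell\le r$.

Each line has at most one enabled thread, and $\mathit{Race}$ is suspended until the right line has finished. ∎

### 5.4 Comparing Lines under Interleaving

On a single processor, the lines can be compared through their use of that processor. Put
$$\mathit{Yield}(A)=\mathbf{askp}_1(\bar{\mathbf 1})?\ \mathbf{dead}:A.$$
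If this thread fires at the instant after its creation, it becomes **dead**. If it fires later, it becomes $A$.

**Lemma 6.** In *tsccp-i*, the check is correct with plain right cells, with left cells
$$\mathbf{ask}(w)\to\mathit{Yield}(\mathit{Yield}(\mathbf{tell}(w'))),$$
and with $\mathit{Race}=\mathbf{ask}(e_i\otimes e_j)\to B$.

*Proof.* In a successful computation, the left line creates $2\ell$ timeouts at distinct steps. The step after each creation must belong to another thread. At that point $\mathit{Race}$, the later left cells and all other lines are suspended. The step is therefore one of the $2r$ steps of the right line, and so $\ell\le r$. The guard of $\mathit{Race}$ ensures that both lines finish before $B$ starts.

Conversely, let $\ell\le r$. Run the left line, and insert one step of the right line after each creation of a timeout. Then finish the right line and fire $\mathit{Race}$. ∎

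**Example 1.** For $\ell=r=1$, a successful timeline is the following.

| Instant | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| Left cell | ask | | Yield | | Yield | tell | |
| Right cell | | ask | | tell | | | |
| Race | | | | | | | ask |

A second left cell would find no other thread to yield to.

Lemma 6 uses the fact that the processor of *tsccp-i* never idles. Our third implementation does not, and it uses timeouts only as deadlines:
$$\mathit{Watch}_t(x)=\mathbf{askp}_t(x)?\ \mathbf{success}:\mathbf{dead}.$$

**Lemma 7.** In *tsccp-i*, the check is correct with plain left cells, with right cells
$$\mathbf{ask}(w)\to\mathbf{tell}(w^\circ\otimes w')\to\mathit{Watch}_6(w'^\circ),$$
and with
$$\mathit{Race}=\mathit{Watch}_4(s_j^\circ)\parallel\big(\mathbf{ask}(e_i\otimes e_j)\to\mathbf{tell}(e_j^\circ)\to B\big).$$
The second correctness condition also holds if instants may pass idly, or if watchers from earlier checks are still present.

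*Proof.* Let the right line have wires $w_0,\dots,w_r$, and let the starting tell fire at instant $0$. For $0\le h\le r$, let $t_h$ be the last instant covered by the watcher of $w_h^\circ$. Thus $t_0=4$.

In a successful computation, $w_h^\circ$ is raised by instant $t_h-1$. For $h<r$, the step that raises it creates the next watcher, so $t_{h+1}\le t_h+5$. Hence every $t_h$ is at most $5r+4$.

The signal $w_r^\circ$ is raised only after both lines have finished. The instants $1,\dots,5r+4$ therefore contain $2\ell+2r$ steps of cells, the final steps of $r+1$ watchers, and the ask and the tell of $\mathit{Race}$. So $2\ell+3r+3\le5r+4$, which gives $\ell\le r$. Idle instants and other steps do not affect this count.

Conversely, let $\ell\le r$. Call the $h$-th right cell *sender* $h$, and call the second thread of $\mathit{Race}$ sender $r+1$. Run the two steps of sender $1$, and then watcher $0$. For $h=1,\dots,r$, run the $h$-th left cell if it exists, then the two steps of sender $h+1$, and then watcher $h$. Watcher $0$ fires at instant $3$, and every other watcher fires at most six steps after its creation. ∎

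### 5.5 Undecidability

**Theorem 3 (Universality).** Let $a\in S$ have no power equal to $\mathbf 0$. From an index of a recursively enumerable set $R\subseteq\mathbb N$, one can construct a process $P$ without thresholds such that
$$\mathcal O(P)=\{\overline{a^n}:n\in R\},$$
in each of the following languages:

1. *tsccp* without **now**, with at most two threads enabled at any instant;
2. *tsccp-i* in which every timeout has the form $\mathbf{askp}_1(\bar{\mathbf 1})?\ \mathbf{dead}:A$;
3. *tsccp-i* in which every timeout has the form $\mathbf{askp}_t(x)?\ \mathbf{success}:\mathbf{dead}$ with $t\le6$.

In each of them, success of $G$-processes is $\Sigma^0_1$-complete, and it is hard already for crisp processes.

*Proof.* Take the machine of Lemma 4, and implement its checks by Lemma 5, 6 or 7. By induction on the number of instructions, every generating run gives a successful computation, and every successful computation follows a generating run. In case (3), watchers may outlive a check. They tell nothing, and Lemma 7 allows for their presence.

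The initial agent has no free variables, and the crisp part of the store is satisfied by making all variables true. The result after $n$ outputs is therefore $\overline{a^n}$.

For $a=\mathbf 1$ the process is crisp, and it can succeed iff $R\ne\emptyset$. This gives hardness. Membership holds because the tests are decidable by Lemma 2, so finite computations can be enumerated. ∎

For example, over the weighted semiring, every recursively enumerable set of natural numbers is the set of final costs of a timed process.

**Corollary 2 (Separation).** Fix any c-semiring $S'$, finite domain $D'$ and finite set of values $G'$. No computable translation from the crisp processes of any language in Theorem 3 to *sccp* $G'$-processes preserves and reflects the existence of a successful computation.

*Proof.* Together with Theorem 1, such a translation would decide an undecidable problem. ∎

No compositionality is required of the translation. In the presence of **now**, undecidability does not depend on guessing either.

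**Proposition 2.** From a deterministic two-counter machine, one can construct a crisp *tsccp* process without thresholds that has exactly one maximal computation, up to fresh names. This computation succeeds if the machine halts from empty counters, and is infinite otherwise.

*Proof.* Represent the counter values $x,y$ by one line of $n=2^x3^y$ cells of the form $\mathbf{ask}(w)\to\mathbf{ask}(\bar{\mathbf 1})\to\mathbf{tell}(w')$. Let the line run from $s$ to $e$.

A *pass* tells $s$, at instant $0$ say, and continues with a new empty line and a *poll*
$$\mathbf{now}\ e\ \mathbf{then}\ (\text{call the next pass})\ \mathbf{else}\ (\text{new cells}\parallel\text{call the next poll}).$$
New cells are attached to the new line as in Section 5.2, and every procedure begins with $\mathbf{ask}(\mathit{go})$. A call, its diagonal and this ask take three instants. The polls therefore occur at the instants $1,4,7,\dots$, while $e$ is told at instant $3n$. Exactly $n$ polls take the else branch.

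The procedure names record the machine state and the number of polls modulo $6$, and each poll adds between zero and three cells. A pass can thus multiply $n$ by $2$ or $3$, divide it by $2$ or $3$ when it is divisible, or copy it while computing $n\bmod6$. These operations implement increments, decrements and zero tests. On halting, a last pass adds no cells and ends in **success**. No choice has more than one branch. ∎

## 6 Processes without Hiding

A process is *flat* if it contains no $\exists$ and every call passes exactly the formal parameters. The second condition is needed because parameter passing is defined through hiding.

**Theorem 4.** For fixed $S$, $D$ and $G$, success of flat $G$-processes is decidable, both in *tsccp* and in *tsccp-i*.

*Proof.* A flat process has finitely many kinds of threads, and tells constraints from a finite list $c_1,\dots,c_k$. The *record* of a store gives the number of times each $c_i$ has been told, truncated at $N$. It determines $[n_C(\eta)]$ for all $\eta$, and hence all tests, by Lemma 2.

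In *tsccp-i*, each step creates boundedly many threads, and a counter stays positive for boundedly many steps. So boundedly many timeouts have a positive counter at any time. Keep these timeouts and the record in a finite control, and count the other threads of each kind. This gives a Petri net whose transitions are the steps of the process. Success is the reachability of one of finitely many markings, and Petri net reachability is decidable (Mayr 1984).

In *tsccp*, consider a shortest successful computation. Mark the first $N$ tells of each $c_i$, or all of them if there are fewer, breaking ties arbitrarily. Mark a thread if it or one of its descendants performs a marked tell. At any instant at most $kN$ threads are marked. The *summary* of a configuration consists of its record, its multiset of marked threads and its set of unmarked threads. The number of possible summaries is finite and computable.

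Suppose that the configurations at instants $s<s'$ have the same summary. From instant $s$, let the marked threads imitate those at $s'$ one for one. Let each unmarked thread imitate an equal unmarked thread at $s'$, and let descendants imitate descendants.

The possible moves of a thread depend only on the record. The same marked tells occur at corresponding instants. An unmarked tell of $c_i$ occurs only when the marked tells, up to and including that instant, have brought its count to $N$. Dropping or duplicating it therefore leaves the record unchanged. By induction the records agree, and the imitation obeys the rules of *tsccp*. After omitting any instants at which nothing fires, we obtain a shorter successful computation, a contradiction.

The length of a shortest successful computation is thus bounded by the number of summaries, and exhaustive search decides success. ∎

## 7 Related Work

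The closest antecedent of Section 4 is due to Gabbrielli, Mauro, Meo and Sneyers (2010). They decide the existence of a terminating computation for single-headed Constraint Handling Rules with constants and equality. Their proof labels a computation forest with strictly increasing reactive sequences, in the sense of de Boer and Palamidessi (1991), and removes repetitions along branches. Profiles build on this idea. Fages, Soliman and Vianu (1998) study the expressiveness and complexity of crisp untimed languages on finite domains through finite model theory. In view of these works, we do not claim the bare decidability of the crisp untimed case as new.

Theorem 1 has to handle three further difficulties: infinite chains of stores on a single variable, thresholds that are global and can disable actions, and running timeouts. Lemma 1 rests on Maclagan's theorem. Counting configurations up to automorphisms of the rationals is a standard device; see Bojańczyk et al. (2014). The restriction to $K$-timed computations is in the spirit of context-bounded analysis (Qadeer and Rehof 2005).

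De Boer, Gabbrielli and Meo (2000) show that maximal parallelism is more expressive than interleaving, in terms of embeddings between languages. On finite domains, Corollary 2 excludes every computable translation into the untimed language, with a fixed finite set of values, that preserves and reflects success.

Nielsen, Palamidessi and Valencia (2002) prove that equivalence is undecidable for *tcc* with parameterized recursion, even on a finite domain. In *tcc* the store is reset at each instant, so one variable can carry arbitrarily many messages. Reusable synchronization also underlies the undecidability results for recursive threads (Ramalingam 2000) and for Petri nets under maximal firing (Burkhard 1983). In Section 5 nothing is reset or consumed in the store, and each signal changes at most once.

Falaschi and Villanueva (2006) model check *tccp* with a time interval supplied by the user to ensure termination. Theorem 3 shows that some restriction or approximation is unavoidable when verifying success under maximal parallelism, even for Boolean constraints.

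## 8 Conclusion and Future Work

On a finite domain, and with a fixed finite set of values in the program text, the choice of semiring does not affect the decidability of success. Untimed processes have a 2EXPTIME-complete success problem. Both maximal parallelism and interleaving with unit timeouts make the problem undecidable, and removing hiding and parameter passing makes it decidable again. Since deadlock and divergence are decidable too, one can also check whether every maximal computation of an untimed process succeeds.

Several questions remain open. We have not determined the complexity of the two flat languages, nor the least number of parameters needed for universality. It would also be useful to find restrictions on maximally parallel processes with hiding that play the role of the bound $K$.
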